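# On the Complexity of Belief Network Synthesis with Unrestricted Structure

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Valtorta and Loveland proved that fitting the parameters of a given tree to test cases is NP-hard. They conjectured that dummy nodes would not remove the difficulty, and they set aside the question of generalization. We prove hardness results that survive every change of structure. Suppose that cases are drawn from an arbitrary given distribution and that findings may be intervals. It is NP-hard to distinguish two situations. In the first, a one-level tree diagnoses every case with near certainty. In the second, no Bayesian or Dempster–Shafer network, of any size, gives the correct diagnosis an average belief more than ε above chance.

Unless NP = RP, therefore, no polynomial-time learner that outputs probability models with tractable inference can always beat chance by a constant on such trees. Linear programming nevertheless learns to predict their diagnoses. Versions are proved for two-valued leaves with missing values and with virtual evidence. For explicit lists of $M$ cases, hardness holds under randomized reductions for Bayesian networks with up to $M^{1-\delta}$ parameters, for any fixed $\delta>0$.

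KEYWORDS: ***knowledge base refinement, dummy nodes, Bayesian networks, Dempster–Shafer theory, coherence, generalization, NP-hardness***

## 1. INTRODUCTION

The builder of a diagnostic belief network proposes a structure and tries to fit its parameters to test cases. If the attempt fails, the structure is revised. Valtorta and Loveland [1] called this the propose-and-fit cycle, and they showed that the fitting step is NP-hard even for a tree with one level.

Such a result leaves an obvious way out. A small model that is hard to fit can often be replaced by a larger model that is easy to fit. Pearl suggested adding dummy nodes to account for the cases that a network gets wrong. Valtorta and Loveland conjectured that this, too, is NP-hard when the changes are limited [1, Section 9]. Behind their conjecture lies a more general question. If the cases can be explained by a simple network, can one efficiently find *some* usable network that does well on new cases?

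The answer is no, unless NP = RP. Our lower bounds assume only that the beliefs come from conditioning one joint distribution, a property usually called *coherence*. They apply equally to networks with dummy nodes, to tractable probabilistic circuits, and to any other representation of a distribution.

Each result concerns cases drawn from an arbitrary given distribution, which need not be the distribution of the network. There are $d$ possible diagnoses. In a yes-instance, a one-level tree gives the correct diagnosis belief at least $1-\varepsilon$ in every case. It is NP-hard to tell such instances from those in which *every* joint distribution obeys the following bound.

| Findings | Diagnoses | Bound for every joint distribution |
|---|---|---|
| Intervals, on leaves with $O(d/\varepsilon^2)$ values | $d\ge2$ | Average belief in the correct diagnosis at most $1/d+\varepsilon$ |
| Observed or missing values, on two-valued leaves | $d\ge2$ | Average belief at most $O(1/d)+\varepsilon$ |
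| Virtual evidence, on two-valued leaves | $d=2$ | Classification accuracy at most $1/2+\varepsilon$ |

Guessing achieves $1/d$, so the first and third bounds are optimal and the second is optimal up to a constant factor. In all three settings, prediction alone is easy: a linear rule of high accuracy can be learned in polynomial time. Coherence can thus cost an efficient learner its whole advantage over guessing.

Section 2 gives the definitions and two lemmas. Section 3 proves the main theorem, on interval findings. Sections 4 and 5 treat two-valued leaves, and Section 6 treats Dempster–Shafer networks. Section 7 addresses the conjecture on dummy nodes, and Section 8 addresses generalization. Section 9 reviews related work, and Section 10 states what remains open.

## 2. FORMALIZING SYNTHESIS WITH UNRESTRICTED STRUCTURE

There is a hypothesis variable $H$ with values $1,\dots,d$, called *diagnoses*. There are also finitely many evidence variables $E_i$ with finite ranges, called *leaves*. A *finding* on a leaf is a nonnegative function $\lambda_i$ on its range. We use three kinds.

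- A *plain* finding reports the value of the leaf, or leaves it unobserved ($\lambda_i\equiv1$).
- An *interval* finding reports that an integer-valued leaf lies in an interval. Here $\lambda_i$ is the indicator of the interval.
- A *virtual* finding on a two-valued leaf is a likelihood ratio $\lambda_i(1)/\lambda_i(0)$, as in Pearl [2].

A *case* consists of a finding on each leaf and a diagnosis $y$. A *source* is an explicitly given polynomial-time procedure that draws a random case from a finite set.

A *model* is any joint distribution $P$ of $H$ and the leaves. Its beliefs on a case are given by

$$\mathrm{Bel}(h)\ \propto\ \sum_z P(H=h,E=z)\prod_i\lambda_i(z_i).$$

If all these sums vanish, all beliefs are taken to be 0. Every Bayesian network that contains $H$ and the leaves defines a model, whatever other nodes and links it has. A *one-level tree* is a model in which the leaves are independent given $H$.

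The *average belief* of a model is the expectation of $\mathrm{Bel}(y)$ over the source. A model *classifies a case with margin* $\gamma$ if $\mathrm{Bel}(y)>\mathrm{Bel}(h)+\gamma$ for all $h\ne y$. Its *$\gamma$-accuracy* is the probability of this event. When $\gamma=0$ we omit the margin.

In proving upper bounds on these scores, we may assume that $P$ is strictly positive. To see this, mix $P$ with the uniform distribution and let the weight of the latter tend to zero. The beliefs converge on every case whose findings have positive probability under $P$, and the other cases contribute nothing to the scores of $P$.

Throughout, $d\ge2$ and $0<\varepsilon<1/4$. Our problems are promise problems, in which a yes-alternative must be distinguished from a no-alternative. The reductions take time polynomial in the size of their input, $d$, and $1/\varepsilon$. We set

$$B=1+\lceil4/\varepsilon\rceil .$$

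A *marking* of a formula in conjunctive normal form is a set of literals that contains no complementary pair and contains exactly one literal of each clause. A variable may have neither of its literals marked.

**LEMMA 1** *There is a constant $g>0$ for which it is NP-hard to distinguish formulas that have a marking from formulas in which every truth assignment falsifies at least a fraction $g$ of the clauses. This holds when each literal occurs in at most five clauses and no variable occurs twice in a clause.*

*Proof* We use the following form of the PCP theorem [3; 4, Section 2.1]. Consider formulas with three distinct variables per clause and five occurrences per variable. For some $g_0>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least a fraction $g_0$ of the clauses.

Replace each clause $(\ell_1\vee\ell_2\vee\ell_3)$ by the seven clauses

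$$(a_1\vee a_2\vee a_3),\qquad(\neg a_j\vee p_j),\qquad(\neg p_j\vee\ell_j)\qquad(j=1,2,3),$$

where the $a_j$ and $p_j$ are new variables. Together, these clauses imply the original one. The no-alternative therefore holds with $g=g_0/7$.

Given a satisfying assignment of the original formula, mark its true literals. In each original clause, choose one $j$ for which $\ell_j$ is true. Mark $a_j$ and $p_j$ for that $j$, and mark $\neg a_k$ for the other two indices $k$. Finally, mark $\neg p_k$ whenever $\ell_k$ is false. No complementary pair is marked, and each new clause contains exactly one marked literal. ■

The next lemma provides leaves that let a tree subtract a reported offset from an integer carried by the other findings.

**LEMMA 2** *Given an integer $K\ge d$, one can construct, in time polynomial in $K$ and $1/\varepsilon$, a prior for $H$ and tables for some two-valued leaves, read together as the binary digits of an integer $T$, with the following property. Consider a one-level tree with this prior, these leaves, and any further leaves. Suppose that the findings on the further leaves have likelihood between $\tfrac12\kappa B^{2h\sigma}$ and $\kappa B^{2h\sigma}$ given $H=h$, for every $h$, where $\kappa>0$ and $\sigma$ is an integer with $|\sigma|\le K-d$. If $T=K+\sigma-y$ is also observed, then $\mathrm{Bel}(y)\ge1-\varepsilon$.*

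*Proof* Use $\lceil\log_2(2K+1)\rceil$ digits. Given $H=h$, let the digit of weight $2^j$ have odds $B^{-2h2^j}$ of being 1. Then

$$P(T=t\mid h)=P(T=0\mid h)\,B^{-2ht}.$$

Take the prior proportional to $B^{2hK-h^2}/P(T=0\mid h)$. Up to a factor between $1/2$ and 1, the joint probability of $h$ and the findings is proportional to

$$B^{2h(K-t+\sigma)-h^2}=B^{2hy-h^2}=B^{y^2}B^{-(h-y)^2}.$$

Hence $\sum_{h\ne y}\mathrm{Bel}(h)/\mathrm{Bel}(y)\le4/(B-1)\le\varepsilon$. ■

## 3. FITTING INTERVAL FINDINGS IS NP-HARD FOR EVERY STRUCTURE

We state the main problem as one of refinement. Discarding the estimates gives the corresponding problem of synthesis.

**PROBLEM NAME** Unrestricted Refinement, Interval Findings (URI).

**PROBLEM INSTANCE** A one-level tree with estimated parameters, whose leaves have $O(d/\varepsilon^2)$ values; a rational $e$ with $0<e<1$; a source of cases with interval findings.

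**QUESTION** Which of the following holds?

- *Yes:* The estimates can be changed by at most $e$ each so that the tree has $\mathrm{Bel}(y)\ge1-\varepsilon$ on every case.
- *No:* Every model has average belief at most $1/d+\varepsilon$ and $\varepsilon$-accuracy at most $1/d+\varepsilon$.

**THEOREM 1** *URI is NP-hard for every fixed $d$, $\varepsilon$, and $e$.*

*Proof* We transform the problem of Lemma 1. Let the formula have variables $x_1,\dots,x_n$ and $m$ clauses. Set

$$q=\left\lceil\frac{3d}{g\varepsilon^2}\right\rceil,\qquad K=mq+d.$$

The tree has the prior and the offset leaves of Lemma 2. For each $x_i$ it also has a leaf $E_i$ with values $-5q,\dots,5q$. The estimate for this leaf is $P(E_i=5q\mid h)=1$ for every $h$.

The source draws $y$ uniformly from $\{1,\dots,d\}$. For each clause $C$, it independently draws $r_C$ uniformly from $\{0,\dots,q-1\}$. Put

$$s(\ell)=\sum_{C\ni\ell}r_C\quad\text{for each literal }\ell,\qquad\sigma=\sum_Cr_C .$$

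Note that $0\le s(\ell)<5q$. The findings are

$$-s(\neg x_i)\le E_i\le s(x_i)\quad(i=1,\dots,n),\qquad T=K+\sigma-y .$$

Call this event $A(r,y)$.

For illustration, take the unsatisfiable formula $(x_1)\,\&\,(\neg x_1)$. The finding on $E_1$ is $-r_2\le E_1\le r_1$, and the diagnosis is obtained by comparing the length of this interval with the offset. The proof will show that conditioning cannot make this comparison with appreciable confidence.

*The yes-alternative.* Suppose that the formula has a marking, and let $\eta=eB^{-10dq}$. Define the table of $E_i$ as follows.

1. If $x_i$ is marked, let $P(0\le E_i\le s\mid h)=\eta B^{2hs}$ for $0\le s<5q$.
2. If $\neg x_i$ is marked, let $P(-s\le E_i\le0\mid h)=\eta B^{2hs}$ for $0\le s<5q$.
3. If neither is marked, let $P(E_i=0\mid h)=\eta$.

In each instance, put all remaining probability on the value $5q$. The prescribed probabilities increase with $s$ and are at most $e$. The tables are therefore valid and lie within $e$ of the estimates.

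No finding includes the value $5q$. Given $h$, the findings on $E_1,\dots,E_n$ have likelihood

$$\eta^n\prod_{\ell\text{ marked}}B^{2hs(\ell)}=\eta^nB^{2h\sigma},$$

because each clause contains exactly one marked literal. Lemma 2 gives $\mathrm{Bel}(y)\ge1-\varepsilon$.

*The no-alternative.* Suppose that every assignment falsifies at least $gm$ clauses. Let $P$ be any strictly positive model.

Associate a truth assignment with each value $z$ of $(E_1,\dots,E_n)$, by making $x_i$ true exactly when $z_i>0$. Let $V(z)$ be the set of clauses that this assignment falsifies. Define $w_C(z)=1/|V(z)|$ if $C\in V(z)$, and $w_C(z)=0$ otherwise. Let $\pi_C(r,y)$ be the expectation of $w_C$ under $P$, conditioned on $A(r,y)$. Then

$$\sum_C\pi_C(r,y)=1,\qquad0\le\pi_C(r,y)\le\frac1{gm}.\tag{1}$$

Fix $y\ge2$, a vector $r$, and a clause $C$ with $r_C\ge1$. Let $r'$ be obtained from $r$ by decreasing $r_C$ by 1. We compare the events

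$$A=A(r,y),\qquad A'=A(r',y-1).$$

They report the same value of $T$, and $A'\subseteq A$.

They also contain the same points with $C\in V(z)$. Indeed, only the endpoints that belong to literals of $C$ have moved. If $x_i\in C$ and $z$ falsifies $C$, then $z_i\le0$, so the upper endpoint for $E_i$ is irrelevant to $z$. If $\neg x_i\in C$, then $z_i>0$, so the lower endpoint is irrelevant.

Write $\pi=\pi_C(r,y)$, $\pi'=\pi_C(r',y-1)$, and $\theta=P(A')/P(A)$. We have just shown that

$$\pi=\theta\pi'.$$

The conditional distributions given $A$ and given $A'$ are at total variation distance $1-\theta$. Thus the belief vectors $b$ and $b'$ of the two cases satisfy $\|b-b'\|_\infty\le1-\theta$.

Let $\varphi$ be any function from belief vectors to $[0,1]$ that is $L$-Lipschitz in the maximum norm. Then

$$\pi\varphi(b)\ \le\ \pi'\varphi(b)\ \le\ \pi'\varphi(b')+L\pi'(1-\theta)\ =\ \pi'\varphi(b')+L(\pi'-\pi).\tag{2}$$

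Let $F_y(\varphi)$ be the mean of $\varphi(b)$ over the cases with diagnosis $y$. Sum (2) over all pairs $(r,C)$ with $r_C\ge1$, and divide by $q^m$.

Let $\beta$ be the sum of $q^{-m}\pi_C(r,y)$ over the omitted pairs, those with $r_C=0$. By (1),

$$\beta\le m\cdot\frac1q\cdot\frac1{gm}=\frac1{gq}.$$

The terms $\pi$ sum to $1-\beta$, and the terms $\pi\varphi(b)$ sum to at least $F_y(\varphi)-\beta$. The map $(r,C)\mapsto(r',C)$ is injective. Hence the terms $\pi'$ sum to at most 1, and the terms $\pi'\varphi(b')$ sum to at most $F_{y-1}(\varphi)$. It follows that

$$F_y(\varphi)\le F_{y-1}(\varphi)+\frac{L+1}{gq}.\tag{3}$$

Now let $\varphi_1,\dots,\varphi_d$ be such functions, with $L=2/\varepsilon$ and $\sum_h\varphi_h\le1$. Repeated use of (3) gives

$$\frac1d\sum_yF_y(\varphi_y)\ \le\ \frac1d\sum_yF_1(\varphi_y)+\frac{d(L+1)}{gq}\ \le\ \frac1d+\varepsilon .$$

The choice $\varphi_h(b)=b_h$ bounds the average belief. To bound the $\varepsilon$-accuracy, choose

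$$\varphi_h(b)=\min\Big\{1,\ \tfrac1\varepsilon\max\big\{0,\ b_h-\max_{k\ne h}b_k\big\}\Big\}.$$

At most one of these functions is nonzero at any $b$, and $\varphi_y(b)=1$ whenever the case is classified with margin $\varepsilon$. ■

By Jensen's inequality, every model in a no-instance has logarithmic loss at least $-\log(1/d+\varepsilon)$. This is nearly the loss of ignoring the findings.

In a yes-instance, the beliefs of the tree are exactly proportional to $B^{-(h-y)^2}$. They do not depend on the marking, so the source can supply them with each case. The theorem therefore also covers the *oracular* cases of [1].

Finally, the diagnosis is easy to compute in both kinds of instance. In the formulas of Lemma 1, give weight $1/3$ to each literal $a_j$ and weight $1/2$ to every other literal. Each clause has total weight 1, so $\sigma$ is the weighted sum of the numbers $s(\ell)$, and $y=K+\sigma-T$. The problem remains hard even when the designer is handed this perfect linear rule.

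## 4. FITTING PLAIN FINDINGS IS NP-HARD FOR EVERY STRUCTURE

We now use the evidence of [1, Section 5], in which leaves are two-valued and are either observed or missing.

**PROBLEM NAME** Unrestricted Synthesis, Plain Findings (USP).

**PROBLEM INSTANCE** A source of cases with plain findings on two-valued leaves.

**QUESTION** Which of the following holds?

- *Yes:* Some one-level tree has $\mathrm{Bel}(y)\ge1-\varepsilon$ on every case.
- *No:* Every model has average belief at most $\dfrac1{1+g(d-1)}+\varepsilon$, where $g$ is the constant of Lemma 1.

**THEOREM 2** *USP is NP-hard for every fixed $d$ and every fixed $\varepsilon$ small enough that the alternatives exclude each other.*

*Proof* Take a formula as in Lemma 1, with $m$ clauses. Set $q=\lceil1/\varepsilon\rceil$ and $K=d^2q+d$. For each integer $j$ with $0<|j|<d$, create a *stack* of $q$ disjoint copies of the variables of the formula. Each variable of each copy is a leaf. Let $N$ be the number of these leaves. Add the offset leaves of Lemma 2.

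The source draws $y$ uniformly. For each stack $j$, it independently draws $r_j$ uniformly from $\{0,\dots,q-1\}$. In each of the first $r_j$ copies of that stack, it picks an independent uniform clause and reports the values that falsify it. The other leaves of the stacks are unobserved. It also reports $T=K+\sigma-y$, where $\sigma=\sum_jjr_j$.

*The yes-alternative.* Let $\eta=B^{-2d^2}/(2N)$. In stack $j$, let each marked literal be false with probability $\eta B^{2hj}$ given $h$. This probability is at most $1/(2N)$. Let each variable with no marked literal be a fair coin.

A reported clause in stack $j$ contributes exactly one factor $\eta B^{2hj}$ to the likelihood. Each of its other literals contributes either $1/2$ or $1-\eta B^{2hj}$. The product of all factors of the last kind lies between $1/2$ and 1. With the prior and offset tables of Lemma 2, we obtain $\mathrm{Bel}(y)\ge1-\varepsilon$.

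*The no-alternative.* Let $P$ be a strictly positive model. Let $a(h,y)$ be its mean belief in $h$ over the cases with diagnosis $y$.

Fix distinct diagnoses $y$ and $y+j$. Consider a case with diagnosis $y$ and $r_j\le q-2$, and let $A$ be the event it reports. Let $A_C$ be the event that $A$ holds and clause $C$ is falsified in copy $r_j+1$ of stack $j$. Every point of $A$ lies in at least $gm$ of the events $A_C$. Hence

$$\frac1m\sum_CP(h\mid A_C)\ \ge\ \frac1m\sum_C\frac{P(h,A_C)}{P(A)}\ \ge\ g\,P(h\mid A).$$

Passing from $A$ to $A_C$ increases $\sigma$ by $j$ and leaves $T$ unchanged. With $C$ uniform, this produces exactly the cases with diagnosis $y+j$ and $r_j\ge1$, with their correct probabilities. The excluded cases, those with $r_j=q-1$, have conditional probability $1/q$. Therefore

$$a(h,y+j)\ge g\,\big(a(h,y)-1/q\big).$$

Let $\alpha=\frac1d\sum_ha(h,h)$ be the average belief. Applying the last inequality with $y=h$ gives

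$$d=\sum_{h,y'}a(h,y')\ \ge\ d\alpha+gd(d-1)(\alpha-1/q).$$

Thus $\alpha\le1/(1+g(d-1))+1/q$. ■

## 5. CLASSIFIERS

A classifier needs only to put the correct diagnosis first, possibly by a very small margin. The preceding theorems do not exclude this. With virtual evidence we can exclude it, even when all variables are two-valued.

**PROBLEM NAME** Unrestricted Synthesis, Virtual Findings (USV).

**PROBLEM INSTANCE** A source of cases with two diagnoses and rational virtual findings on two-valued leaves.

**QUESTION** Which of the following holds?

- *Yes:* Some one-level tree has $\mathrm{Bel}(y)\ge1-\varepsilon$ on every case.
- *No:* Every model has accuracy at most $1/2+\varepsilon$.

**THEOREM 3** *USV is NP-hard for every fixed $\varepsilon$.*

*Proof* We transform one-in-three satisfiability without negated variables [5, p. 259]. For each clause, write the equation $x_i+x_j+x_k=1$. For each variable, write $2x_i-x_i'=1$, with a new unknown $x_i'$. Over $\{-1,0,1\}$, the latter equation is solvable exactly when $x_i\in\{0,1\}$.

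Write the system as $W\xi=\mathbf1$, with $m$ equations and $n$ unknowns. It has a solution in $\{-1,0,1\}^n$ exactly when the formula is a yes-instance.

There are leaves $E_0,\dots,E_n$. Set $q=\lceil5m(2n+5)/\varepsilon\rceil$. The source draws $r$ uniformly from $\{0,\dots,q-1\}^m$ and, independently, a uniform sign $u$. The diagnosis is 2 if $u=1$, and 1 otherwise. The likelihood ratio is $B^{(W^{\mathsf T}r)_i}$ on $E_i$ for $i\ge1$, and $B^{u-r\cdot\mathbf1}$ on $E_0$. These numbers have polynomial length.

*The yes-alternative.* Let $\xi$ be a solution, put $\xi_0=1$, and take a uniform prior. Let $E_i$ be the indicator of $H=2$ if $\xi_i=1$, the indicator of $H=1$ if $\xi_i=-1$, and a fair coin if $\xi_i=0$. The posterior odds of diagnosis 2 are

$$B^{\,r\cdot W\xi+u-r\cdot\mathbf1}=B^u .$$

Hence $\mathrm{Bel}(y)=B/(B+1)\ge1-\varepsilon$.

*The no-alternative.* For any model, $\mathrm{Bel}(2)-\mathrm{Bel}(1)$ has the sign of

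$$f(r,u)=\sum_{z_0\in\{0,1\}}\ \sum_{z\in\{0,1\}^n}\mu(z_0,z)\,B^{\,r\cdot(Wz-z_0\mathbf1)+uz_0},\tag{4}$$

where $\mu(z_0,z)=P(2,z_0,z)-P(1,z_0,z)$. We use only the fact that the numbers $\mu(z_0,z)$ are real.

The vector $a=Wz-z_0\mathbf1$ determines $z_0$. Otherwise we would have $Wz-\mathbf1=Wz'$, and $z-z'$ would solve the system. Collecting terms gives

$$f(r,u)=\sum_ac_aB^{\,r\cdot a+uz_0(a)},$$

with at most $2^{n+1}$ nonzero coefficients. If there are none, the accuracy is 0. Otherwise, put $v_a(r)=\log_B|c_a|+r\cdot a$ for each nonzero coefficient.

Call $r$ *isolating* if one $v_a(r)$ exceeds all the others by more than $n+2$. For either value of $u$, the corresponding term is then more than $2^{n+1}$ times as large as any other, in absolute value. Thus $f(r,1)$ and $f(r,-1)$ have the same sign, and only one of the two cases is classified.

We bound the probability that $r$ is not isolating by the isolation argument of Klivans and Spielman [6]. If $r$ is not isolating, the two largest values are within $n+2$ of each other, and their vectors $a$ differ in some coordinate $C$.

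Fix $C$ and all coordinates of $r$ except $r_C$. The entry $a_C$ takes at most five integer values. For each such value $k$, the function $\max\{v_a(r):a_C=k\}$ is affine in $r_C$ with slope $k$. Two of these functions are within $n+2$ of each other for at most $2n+5$ integers $r_C$. There are at most ten pairs of functions and $m$ choices of $C$.

Hence $r$ fails to be isolating with probability at most $10m(2n+5)/q\le2\varepsilon$. The accuracy is therefore at most $1/2+\varepsilon$. ■

## 6. DEMPSTER–SHAFER NETWORKS

After its other variables are marginalized out, a Dempster–Shafer network determines a mass function $\nu$ on the nonempty subsets of the joint frame of $H$ and the leaves [7]. Plain and interval findings report an event $A$, which is entered by Dempster's rule:

$$\mathrm{Bel}(h)=\frac{\nu\{S:\ \emptyset\ne S\cap A\subseteq\{H=h\}\}}{\nu\{S:\ S\cap A\ne\emptyset\}}.$$

A virtual finding is entered as the mass function on the two values of its leaf that is proportional to $\lambda_i$. Under total conflict, all beliefs are taken to be 0.

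**THEOREM 4** *In the no-instances constructed above, every Dempster–Shafer network obeys the bounds on average belief in Theorems 1 and 2 and the bound on accuracy in Theorem 3.*

*Proof* For Theorems 1 and 2, we adapt the representation of conditional probabilities by random orderings [8].

Fix an ordering of the joint frame. Consider the rule that answers a case with the value of $H$ at the first point of $A$. Give the $k$th point probability proportional to $\eta^k$, and let $\eta$ tend to zero. The average belief of this model tends to the success probability of the rule. Hence the rule obeys the bound on average belief.

Now draw sets $S_1,S_2,\dots$ independently from $\nu$. Order the points by their first appearance, breaking ties in a fixed way and putting points that never appear last. Suppose that $A$ is not in total conflict with $\nu$. The first set that meets $A$ has distribution $\nu$ conditioned on meeting $A$, and it contains the first point of $A$. The rule therefore answers $y$ with probability at least $\mathrm{Bel}(y)$. Averaging over the ordering and the case proves the bound.

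For Theorem 3, the virtual findings combine into a mass function on complete leaf assignments $z$, proportional to $\prod_i\lambda_i(z_i)$. The unnormalized belief in $h$ is proportional to

$$\sum_z\nu\big\{S:\ S\cap\{E=z\}=\{(h,z)\}\big\}\prod_i\lambda_i(z_i).$$

So $\mathrm{Bel}(2)-\mathrm{Bel}(1)$ again has the sign of an expression of the form (4), and the same proof applies. ■

## 7. DUMMY NODES

The problems of [1] supply an explicit list of cases. We regard such a list as a source that picks one of its entries uniformly.

**THEOREM 5** *Fix $\delta>0$. In URI, USP, and USV, replace the source by a list of $M$ cases. In the no-alternatives, increase the bounds by $\varepsilon$, and replace "every model" by "every Bayesian network with at most $M^{1-\delta}$ real table entries." Whenever the alternatives exclude each other, the resulting problems are NP-hard under randomized reductions that never err on yes-instances.*

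*Proof* Draw $M$ independent cases from the source. The yes-alternative is preserved, since it holds case by case.

For the no-alternative, we use two standard facts.

1. Any $N\ge k$ polynomials of degree at most $D$ in $k$ real variables have at most $(O(DN/k))^k$ sign patterns [9].
2. Suppose that a family of events picks out at most $\Gamma$ subsets of any $2M$ points, and that $M\ge2/\varepsilon^2$. Then all its sample frequencies are within $\varepsilon$ of the true probabilities, except with probability at most $4\Gamma\exp(-\varepsilon^2M/8)$ [10].

Let $p=\lfloor M^{1-\delta}\rfloor$. After one-valued nodes are removed, a network with at most $p$ table entries has at most $p$ nodes, $p$ links, and $p$ values per node. There are therefore $p^{O(p)}$ structures.

Fix a structure. Consider the events "the case is classified with margin $\tau$" and "$\mathrm{Bel}(y)>\tau$," for $\tau\ge0$. On each case, they are determined by the signs of at most $d$ polynomials of degree at most $p+1$ in the table entries and $\tau$. By the first fact, all structures together give $\Gamma=(Md)^{O(p)}$.

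By the second fact, with probability at least $2/3$ all these events have frequencies within $\varepsilon$ of their probabilities, once $M$ exceeds a suitable polynomial in $d/\varepsilon$. This controls accuracy. Integrating over $\tau\in[0,1]$ controls average belief. ■

The length $M$ may be chosen so that $M^{1-\delta}$ exceeds any prescribed polynomial in the size of the original tree. A yes-instance needs no dummy nodes, and a no-instance cannot be repaired by any that fit within this bound. This proves the conjecture of Valtorta and Loveland for the kinds of cases and scores covered by Theorem 5, whatever the rule for inserting the nodes.

For classifiers, their restriction to limited changes is necessary.

**PROBLEM NAME** Classifier Synthesis with a Large Dummy Node (CSD).

**PROBLEM INSTANCE** A list of $M$ cases with two diagnoses and rational findings.

**QUESTION** Is there a model that classifies every case?

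**THEOREM 6** *CSD is solvable in polynomial time. When the answer is yes, one can find a suitable tree $H\to D\to\{E_i\}$ whose single dummy node $D$ has at most $M$ values.*

*Proof* Let $\Lambda_j(z)=\prod_i\lambda_{ji}(z_i)$ describe the findings of case $j$. Let $u_j$ be $1$ for diagnosis 2 and $-1$ for diagnosis 1. A model classifies every case exactly when

$$u_j\langle\mu,\Lambda_j\rangle>0\quad\text{for all }j,\qquad\text{where }\mu(z)=P(2,z)-P(1,z).$$

As in the representer theorem [11], project $\mu$ orthogonally onto the span of the $\Lambda_j$. This preserves all the inner products. After scaling, we obtain a solution of

$$u_j\sum_kc_k\langle\Lambda_k,\Lambda_j\rangle\ge1\qquad(j=1,\dots,M).$$

Each inner product factors over the leaves, so this linear program can be written down and solved in polynomial time.

Conversely, given a solution, let $P(D=k)$ be proportional to $|c_k|\sum_z\Lambda_k(z)$. Given $D=k$, let the leaves be independent, with distributions proportional to the $\lambda_{ki}$. Let $H=2$ exactly when $c_k>0$. For this model, $\mu$ is a positive multiple of $\sum_kc_k\Lambda_k$, so every case is classified. Bayes's rule directs the link from $H$ to $D$. ■

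This algorithm only memorizes the list. On a no-instance of Theorem 3, any network it produces has accuracy at most $1/2+\varepsilon$ on new cases.

## 8. GENERALIZATION

A *learner* receives the ranges of the variables, a bound on the description length of the true tree, and independent cases from an unknown source. Its running time is measured against that bound and the length of a case. Call a learner *coherent* if, on every input, it outputs a description of a model or of a Dempster–Shafer network. Call it *tractable* if it runs in polynomial time and the beliefs of its output can be approximated to any fixed additive error in randomized polynomial time. No other restriction is placed on the description.

**THEOREM 7**

(i) *Suppose that the findings on each of $n$ leaves come from a known list of at most $J$ possibilities, and that some one-level tree classifies every case of the source. Then a rule with error at most $\alpha$ can be learned, with probability at least $2/3$, in time polynomial in $n$, $J$, $d$, $1/\alpha$, and the length of a case.*

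(ii) *Fix $d\ge2$ and $0<\alpha<1$. Unless NP = RP, no tractable coherent learner attains average belief $1/d+\alpha$ with probability at least $2/3$ on every source of interval cases for which some one-level tree always has $\mathrm{Bel}(y)\ge1-\alpha$. The same holds for plain findings on two-valued leaves, with $1/(1+g(d-1))$ in place of $1/d$.*

*Proof* Part (i) is standard. In a one-level tree, the logarithm of the unnormalized belief in $h$ is an affine function of the at most $nJ$ indicators of the findings. Any zero factors may be replaced by a sufficiently small positive number without changing the classifications. The cases of any two diagnoses are therefore linearly separable.

Halfspaces can be learned by linear programming under any distribution [12]. Learn one for each pair of diagnoses, so that the cases it gets wrong have probability at most $\alpha/d^2$. Answer with the diagnosis that wins all its comparisons.

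For (ii), apply the reduction of Theorem 1 with $\varepsilon=\alpha/4$. The trees in its yes-instances have a known polynomial bound on their description length. Run the learner on the resulting source, and estimate the average belief of its output to within $\alpha/4$, using fresh cases.

On a yes-instance, the estimate is at least $1/d+3\alpha/4$ whenever learning and estimation succeed. On a no-instance, Theorems 1 and 4 make it at most $1/d+\alpha/2$ whenever estimation succeeds. Repetition gives NP ⊆ BPP, and hence NP = RP [13]. For plain findings, use Theorem 2 in the same way. ■

The proof needs the requirement of tractable inference. For the yes-instances of Theorem 1, it is easy to write down a network that fits. Its dummy nodes guess a set of literals at random and check whether it is a marking. If so, the network behaves like the corresponding tree. If not, it sets every $E_i$ to $5q$. Conditioning on any case then selects the correct guesses. This moves the difficulty from synthesis to inference, and Theorem 7 says that it cannot be removed from both.

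## 9. RELATED WORK

The closest work is that of Valtorta and Loveland [1]. Their Lemma 1, that the two likelihood ratios of a leaf cannot be chosen independently, already identifies a consequence of coherence as the source of difficulty. Their reduction for likelihood synthesis in fact applies to every distribution, provided that all its zero beliefs must be matched exactly. Our cases in Section 4 are built from the same clause-falsifying findings. The contribution here is hardness at or near the level of guessing, for arbitrary models and on new cases.

Cooper [14] proved that inference is NP-hard. Greiner, Grove, and Schuurmans [15] and Greiner et al. [16] proved hardness of fitting a given structure to queries and of maximizing its conditional likelihood. With complete data, one-level trees represent the same conditional distributions as logistic regression [17]. Our results show how far the two can separate when data are incomplete.

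Deciding whether given probabilities are consistent with some distribution is NP-complete [18]. Emerson [19] studies the compatibility of succinctly encoded conditional distributions. These are questions of consistency, without our promise that a one-level tree explains the data.

NP-hardness results for weak learning usually restrict the form or size of the hypothesis. Khot and Saket [20] treat functions of a constant number of halfspaces. Hirahara [21] treats programs of bounded length, by a reduction based on secret sharing. Section 3 resembles that reduction: the endpoints act as shares of the diagnosis. Here, coherence limits which shares can be used, in place of a bound on length.

Lower bounds for arbitrary efficient predictors generally rest on cryptographic or other average-case assumptions [22], and there are barriers to deriving them from NP-hardness [23]. Those barriers do not apply here, because coherence is a restriction on the predictor. Long, Servedio, and Simon [24] separate discriminative from generative learning when the generative learner must model each class from that class's examples alone. Theorem 7 lets the learner use its data in any way.

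## 10. CONCLUSION

The hardness found by Valtorta and Loveland is not an effect of fixing the structure. Unless NP = RP, no polynomial-time version of the propose-and-fit cycle that ends in a tractable network can guarantee a constant advantage in average belief on interval cases. This is so even when a one-level tree explains every case and a perfect linear rule is known. The proofs use the freedom to choose the distribution of cases, and they make no claim about cases sampled from the true tree with values missing at random.

Two questions remain open for two diagnoses and plain findings on two-valued leaves. First, Theorem 2 gives a constant gap in that setting, and we have not shown that its bound can be lowered to $1/2+\varepsilon$. Second, we have not settled the dummy-node conjecture for classification with no margin and few dummy nodes. Theorem 5 covers such classifiers only when virtual evidence is allowed.
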